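# A short proof that series parallel composition preserves greedy linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bein, Brucker and Hoffman considered packing programs that the greedy algorithm solves for every prescribed feasible sum of the variables. They proved that this class is closed under parallel composition. They also proved that it is closed under series composition when costs are combined by a function that is nondecreasing, convex in each variable and Monge. In both cases ties must respect the column orders of the two programs. We give a short, self-contained proof. The combined cost is bounded above by a sum of two convex functions of one variable, with equality on the columns that the greedy algorithm uses, and this separates the series composition into its two factors.

*Key words:* Greedy algorithm, Monge property, series parallel graphs, linear programming, convexity, dual potentials.

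## 1. Introduction

For Monge costs, the northwest corner rule gives an optimal solution of the transportation problem (Hoffman [6]). Greedy algorithms also find optimal flows in series parallel networks, both for additive path costs (Bein, Brucker and Tamir [2]) and for certain nonadditive ones (Hoffman [7]). Bein, Brucker and Hoffman [1] placed such results in a common framework by composing linear programs in place of networks.

The main theorem of [1] concerns series composition. Its proof passes through the transportation problem and a majorization inequality for a family of convex functions. The proof given here needs neither. It rests on one observation: the usual dual potentials for a Monge cost are maxima of shifted sections of that cost, and so inherit its monotonicity and convexity.

The theorems are stated below and proved in Section 2, without appeal to any of the cited results. Section 3 compares the argument with earlier work and gives the sources of its ingredients. Section 4 contains two remarks.

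Throughout, constraint matrices are nonnegative and have no zero column, and right-hand sides are nonnegative. Consider the programs

$$\text{I:}\quad \max\Big\{\sum_i c_ix_i:\ \sum_i x_iA_i\le a,\ x\ge 0\Big\},\qquad c_1\ge\dots\ge c_m, \tag{1.1}$$

$$\text{II:}\quad \max\Big\{\sum_j d_jy_j:\ \sum_j y_jB_j\le b,\ y\ge 0\Big\},\qquad d_1\ge\dots\ge d_n. \tag{1.2}$$

Let $K$ and $L$ be real intervals containing all $c_i$ and all $d_j$, respectively. The costs are nonnegative in [1], but we do not need this.

Call $|x|=\sum_i x_i$ the *mass* of $x$. The *greedy vector* $\bar x$ of I is obtained by making $x_1,x_2,\dots$ in turn as large as possible. For $0\le v\le|\bar x|$, its *truncation* $\bar x^v$ is the vector of mass $v$ given by
$$\bar x^v_i=\min\Big(\bar x_i,\ v-\sum_{k<i}\bar x^v_k\Big).$$
Following [1], I is *strongly constrained parametrically greedy* (*s.c.p.g.*) if the truncated greedy vector solves I with the extra constraint $|x|=v$ whenever that problem is feasible. In other words,

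$$\text{every feasible } x \text{ of mass } v \text{ satisfies}\quad v\le|\bar x|\quad\text{and}\quad \sum_i c_ix_i\le\sum_i c_i\bar x^v_i. \tag{1.3}$$

The same notation and terms apply to the other programs.

The *parallel composition* of I and II is

$$\text{III:}\quad \max\Big\{\sum_i c_ix_i+\sum_j d_jy_j:\ x\text{ feasible for I},\ y\text{ feasible for II}\Big\}. \tag{1.4}$$

Their *series composition* with respect to a function $F:K\times L\to\mathbb R$ is

$$\text{IV:}\quad \max\Big\{\sum_{i,j}F(c_i,d_j)z_{ij}:\ \sum_{i,j}z_{ij}\binom{A_i}{B_j}\le\binom ab,\ z\ge0\Big\}. \tag{1.5}$$

In both compositions the columns are ordered by nonincreasing cost. In III, ties are broken so that the orders of I and II are retained. In IV, they are broken so that $(i,j)$ comes no later than $(k,l)$ whenever $i\le k$ and $j\le l$. This is the northwest corner convention of [1, footnote 3]. For nondecreasing $F$, breaking ties lexicographically gives such an order. The theorems hold for every order that obeys these rules.

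**Theorem 1.1** ([1]). *If* I *and* II *are s.c.p.g., then* III *is s.c.p.g.*

**Theorem 1.2** ([1]). *Let* I *and* II *be s.c.p.g., and suppose that*

$$F \text{ is nondecreasing in each variable}, \tag{1.6}$$

$$F \text{ is convex in each variable}, \tag{1.7}$$

$$F(\cdot,w)-F(\cdot,w') \text{ is nondecreasing whenever } w\ge w'. \tag{1.8}$$

*Then* IV *is s.c.p.g.*

Condition (1.8) is the *Monge property*, with the terms of its usual four-point inequality rearranged.

Now let $G$ be a two-terminal series parallel digraph, let $C$ be a real interval, and let $F:C\times C\to C$ be associative. Attach to each edge a program of the form (1.1) with costs in $C$. The *$G$-composition* has one block of rows for each edge, with that edge's right-hand side. A column is specified by a source–sink path together with one column from each program on the path. It contains the chosen columns in their blocks and zeros elsewhere. Its cost is the $F$-product of the chosen costs, taken along the path. The columns are ordered by applying the rules above along a series parallel decomposition of $G$.

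**Theorem 1.3** ([1]). *If $G$ is series parallel, $F:C\times C\to C$ is associative and satisfies* (1.6)–(1.8)*, and all edge programs are s.c.p.g., then the $G$-composition is s.c.p.g.*

## 2. Proof of theorems

The parallel case is a merging argument, as noted in [1].

**Proof of Theorem 1.1.** The two sets of constraints do not interact, so the greedy vector of III is $(\bar x,\bar y)$. Let $(x,y)$ be feasible of mass $v$. By (1.3), the vector $(\bar x^{|x|},\bar y^{|y|})$ has the same mass and at least the same value. It lies between $0$ and $(\bar x,\bar y)$, so $v\le|\bar x|+|\bar y|$. Among all vectors of mass $v$ between these bounds, the truncation of $(\bar x,\bar y)$ has the largest value, because it fills the coordinates in order of nonincreasing cost. □

For the series case, we first bound $F$ by a sum of functions of one variable.

**Lemma 2.1.** *Let $F$ satisfy* (1.6)–(1.8)*. Let $u_1\ge\dots\ge u_N$ be taken from the $c_i$, and $w_1\ge\dots\ge w_N$ from the $d_j$. Then there are nondecreasing convex functions $\varphi$ on $K$ and $\psi$ on $L$ such that*

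$$F(c_i,d_j)\le\varphi(c_i)+\psi(d_j)\quad\text{for all } i,j, \tag{2.1}$$

*with equality at each pair $(u_k,w_k)$.*

**Proof.** Put $f_k=F(\cdot,w_k)-\beta_k$, where $\beta_1=0$ and the other constants are chosen successively so that $f_{k+1}(u_k)=f_k(u_k)$. Define

$$\varphi(u)=\max_k f_k(u),\qquad \psi(w)=\max_i\big(F(c_i,w)-\varphi(c_i)\big). \tag{2.2}$$

Both are maxima of finitely many nondecreasing convex functions, so both are nondecreasing and convex. The definition of $\psi$ gives (2.1).

By (1.8), $f_k-f_{k+1}$ is nondecreasing, and it vanishes at $u_k$. Its value at $u_l$ is therefore nonpositive for $k<l$ and nonnegative for $k\ge l$. That is,
$$f_1(u_l)\le\dots\le f_l(u_l)\ge\dots\ge f_N(u_l),$$
so $\varphi(u_l)=F(u_l,w_l)-\beta_l$. Also $\psi(w_l)\le\beta_l$, because $\varphi\ge f_l$. Hence $\varphi(u_l)+\psi(w_l)\le F(u_l,w_l)$, and by (2.1) equality holds. □

Next, the greedy vector stays optimal when such a function is applied to the costs.

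**Lemma 2.2.** *Let* I *be s.c.p.g., let $x$ be feasible of mass $v$, and let $\varphi$ be nondecreasing and convex on $K$. Then*
$$\sum_i\varphi(c_i)x_i\le\sum_i\varphi(c_i)\bar x^v_i .$$

**Proof.** The piecewise linear interpolant of $\varphi$ at the points $c_i$ has nonnegative, nondecreasing slopes. It is therefore a constant plus a nonnegative combination of functions $(u-\lambda)^+=\max(u-\lambda,0)$. The constant contributes equally to both sides, so we may assume $\varphi(u)=(u-\lambda)^+$.

Obtain $x'$ from $x$ by setting to zero the coordinates with $c_i\le\lambda$. Then $x'$ is feasible and has some mass $s\le v$. Using first (1.3) for $x'$ and then $0\le\bar x^s\le\bar x^v$, we get
$$\sum_i(c_i-\lambda)^+x_i=\sum_i(c_i-\lambda)x'_i\le\sum_i(c_i-\lambda)\bar x^s_i\le\sum_i(c_i-\lambda)^+\bar x^v_i.\qquad\square$$

It remains to identify the greedy vector $\bar z$ of IV. The *marginals* of an array $z\ge0$ are the vectors $x_i=\sum_jz_{ij}$ and $y_j=\sum_iz_{ij}$. Both have mass $|z|$, and $z$ is feasible for IV exactly when they are feasible for I and II.

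**Lemma 2.3.** *We have $|\bar z|=\min(|\bar x|,|\bar y|)$, and $\bar z^v$ has marginals $\bar x^v$ and $\bar y^v$ for $0\le v\le|\bar z|$. The support of $\bar z$ is a chain: it can be listed so that both indices are nondecreasing.*

**Proof.** At a feasible point of any of our programs, call a column *open* if it has no positive entry in a tight row. These are the columns whose variable can be increased. As the variables grow, a closed column never reopens. The greedy algorithm can thus be run in continuous time: start at $0$, raise the variable of the first open column at unit speed, and stop when no column is open. The state at time $v$ is the greedy vector truncated at $v$.

Column $(i,j)$ is open at $z$ exactly when $i$ and $j$ are open at the marginals of $z$. By the ordering rule, the first open column of IV is therefore the pair $(i,j)$ of the first open columns of I and II. Raising $z_{ij}$ raises $x_i$ and $y_j$ at the same speed. So the marginals of the run on IV are the runs on I and II, and the run on IV stops as soon as one of these does. Neither $i$ nor $j$ ever decreases, which gives the chain. □

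**Proof of Theorem 1.2.** Let $z$ be feasible for IV, with mass $v$ and marginals $x,y$. We may assume $v>0$. By (1.3) and Lemma 2.3, $v\le\min(|\bar x|,|\bar y|)=|\bar z|$. Since the support of $\bar z$ is a chain, Lemma 2.1 applies to the pairs $(c_i,d_j)$ with $\bar z_{ij}>0$. With the resulting $\varphi$ and $\psi$,

$$\begin{aligned}
\sum_{i,j}F(c_i,d_j)z_{ij}
&\le\sum_i\varphi(c_i)x_i+\sum_j\psi(d_j)y_j\\
&\le\sum_i\varphi(c_i)\bar x^v_i+\sum_j\psi(d_j)\bar y^v_j
=\sum_{i,j}F(c_i,d_j)\bar z^v_{ij}.
\end{aligned} \tag{2.3}$$

The first step is (2.1), and the second is Lemma 2.2 for I and for II. The last holds because $\bar z^v$ has marginals $\bar x^v,\bar y^v$ and (2.1) is an equality on its support. This proves (1.3) for IV. □

**Proof of Theorem 1.3.** Use induction along the decomposition of $G$; a single edge is covered by the hypothesis. If $G$ joins $G_1$ and $G_2$ in parallel, its program is the parallel composition of theirs. If it joins them in series, its paths are the concatenations of a path of $G_1$ with a path of $G_2$, so by associativity its program is the series composition of theirs. All costs stay in $C$, and all matrices stay nonnegative without zero columns. Theorem 1.1, or Theorem 1.2 with $K=L=C$, completes the step. □

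## 3. Earlier results

The proof of Theorem 1.2 in [1] fixes the marginals and invokes Hoffman's theorem [6] to solve the resulting transportation problem. It then replaces the marginals by greedy ones, one at a time, working on a common refinement of three partitions of an interval. Each replacement uses a majorization lemma, whose proof combines induction, rational approximation and maximization over the convex hull of the permutations of a vector. The counterpart of our Lemma 2.3 is [1, Remark 2.2], where the verification is left to the reader.

That majorization lemma is a weighted, nondecreasing variant of an inequality of Fan and Lorentz [3]. For differentiable functions it can be proved more quickly by tangent lines and Abel summation, in the manner of Fuchs [4]. Comparisons of the same kind appear in work on the directionally convex order, such as that of Müller and Scarsini [9]. Shortening the lemma in this way leaves the rest of the route in place. One still needs a rearrangement theorem ([6], or Lorentz [8]) and the common refinement, and one must still deal with nondifferentiable $F$.

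In (2.3), an arbitrary feasible $z$ is compared directly with the greedy vector, and both marginals are treated at once. There are no derivatives, limits or rearrangements. Hoffman's theorem becomes a by-product. Indeed, the construction in Lemma 2.1 needs only (1.8) to give (2.1) with equality on a chain, and it works equally well on finite sets $K$ and $L$. It follows that, for Monge costs, a nonnegative array supported on a chain is optimal among all those with the same marginals.

The ingredients of our proof are classical, and we claim only their combination into a proof of the composition theorem.

- Dual solutions along the northwest corner path are well known. Nickel, Puerto, Ramoser and Torrejon [10] give explicit formulas for them.
- The envelope $\varphi$ in (2.2) is a finite version of Rockafellar's construction for cyclically monotone sets [12], and $\psi$ is its conjugate in the sense of optimal transport [13, Chapter 5]. The passage of convexity from a cost to its potentials is familiar in that subject; see Pramenković [11] for a general treatment.
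- The reduction to the functions $(u-\lambda)^+$ goes back at least to Hardy, Littlewood and Pólya [5].
- The content of Lemma 2.2 appears in [1, footnote 4] as a consequence of Theorem 1.2. Here that special case is proved directly, and Lemma 2.1 reduces the general case to it.

## 4. Remarks

Since no signs are imposed on the costs, the minimization versions follow by negating all costs and replacing $F(u,w)$ by $-F(-u,-w)$. There the columns are taken in order of nondecreasing cost. The function $F$ must be nondecreasing and concave in each variable, and the difference in (1.8) must be nonincreasing.

The proof also shows what remains true without the Monge property. Suppose that I and II are s.c.p.g., that $F$ satisfies only (1.6) and (1.7), and that $0\le v\le\min(|\bar x|,|\bar y|)$. Then the optimum of IV at mass $v$ equals the optimum of the transportation problem with costs $F(c_i,d_j)$ and marginals $\bar x^v,\bar y^v$.

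To see this, take an optimal dual solution $(\alpha,\beta)$ of that transportation problem, so that $\alpha_i+\beta_j\ge F(c_i,d_j)$. Put $\varphi=\max_j(F(\cdot,d_j)-\beta_j)$ and define $\psi$ by (2.2). Both functions are nondecreasing and convex, they satisfy (2.1), and $\varphi(c_i)\le\alpha_i$ and $\psi(d_j)\le\beta_j$. The two inequalities in (2.3) therefore bound the optimum of IV at mass $v$ by that of the transportation problem. Conversely, every solution of the transportation problem is feasible for IV and has mass $v$. Thus monotonicity and convexity allow the marginals to be chosen greedily, and the Monge property is needed only to couple them greedily.
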